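# Sharp limits of Chebyshev duality for discriminating designs with nonlinear rival models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braess and Dette (2013) reduce the construction of $T_p$-optimal discriminating designs to a vector-valued Chebyshev approximation problem, assuming that the least squares fits at the optimal design are unique. We determine how much of this reduction survives without that assumption, for bounded equicontinuous families of rival curves. Suppose that the rivals have at most $m$ parameters and are monotone along lines in a convex parameter set, as Emax, rational and generalized linear models are. Then the two optimal values differ at most by the factor $m+1$, for any number $d$ of comparisons, and this factor is best possible. For $[0,1]$-valued curves of uniformly bounded variation on an interval, with weights $p_1\ge\dots\ge p_d$, the largest difference of the two values has the exact order $\sum_l p_l/l$. For equal weights and functions of this kind applied to quadratic predictors in $q\ge2$ factors, the exact order is $d^{-1/2-1/(2q)}$. With two comparisons, all designs on the extreme points of the best approximation can have efficiency arbitrarily close to zero. Finally, for a fixed rational model on finite design spaces with many factors, the design problem can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$, whereas approximating the Chebyshev problem within any factor below $m+1$ is NP-hard.

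## 1. Introduction

Dose–response experiments often have to decide between several regression functions in a relation
$$Y=\eta(x,\theta)+\text{error},$$
and most of the candidates are nonlinear in $\theta$. Table 1 lists some of them. Atkinson and Fedorov (1975a, 1975b) proposed to plan such an experiment by maximizing the residual sum of squares that remains when one model is fitted to another. A weighted mean of $d$ such pairwise comparisons is the $T_p$-criterion. We denote its optimal value by $T^*$.

**Table 1.** *Nonlinear models that are monotone along lines in the parameter space (denominators are positive)*

| Model | Regression function | Parameters |
|---|---|---|
| Michaelis–Menten | $\theta_1x/(\theta_2+x)$ | 2 |
| Emax | $(\theta_1+\theta_2x)/(\theta_3+x)$ | 3 |
| Logistic with known asymptotes | $1/(1+e^{-\theta_1-\theta_2x})$ | 2 |
| Exponential | $e^{\theta_1+\theta_2x}$ | 2 |
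| Binding model with $m$ sites | see (2.2) | $m$ |

Dette and Titoff (2009) related the case $d=1$ to best uniform approximation. Braess and Dette (2013) extended this relation to several comparisons. Their Theorem 3.2 says that $T^*$ equals the squared error $A^*$ of a vector-valued Chebyshev problem, and that optimal designs are supported by the extreme points of the best approximation. Their algorithm searches for these points. Its stopping rule uses a lower bound for the efficiency which can never exceed $T^*/A^*$. The relation also appears in later algorithmic work [Mogalle et al. (2022)].

The theorem rests on their assumption (A2), by which the least squares fits at the optimal design are unique and interior. For a nonlinear rival this is hard to check in advance. Without uniqueness, the equivalence theorem involves mixtures of fitted curves [Dette, Melas and Guchenko (2015), Theorem 2.1], and only the inequality $T^*\le A^*$ is immediate. General estimates for separable nonconvex problems [Aubin and Ekeland (1976)] grow with the number of constraints, and here every design point is a constraint. We are not aware of quantitative results on the gap for several comparisons.

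The present paper gives matching upper bounds and examples. The upper bounds assume that the rival families are bounded and equicontinuous. The examples do not contradict the theorem of Braess and Dette; they show how far it can be carried beyond (A2).

After the preparations in Section 2, we show in Section 3 that $A^*\le(m+1)T^*$ for models of the type in Table 1 with at most $m$ parameters in a convex set. The factor is sharp for all $m$, $d$ and weights.

Section 4 shows that many comparisons make the gap small. For $[0,1]$-valued curves of uniformly bounded variation on an interval, the worst value of $A^*-T^*$ has the order $\sum_lp_l/l$. For equal weights this is $(\log d)/d$, and the logarithm occurs for the three-parameter Emax rival. In $q\ge2$ factors, with equal weights and polynomial predictors of degree at most $r$, where $r\ge2$ is fixed, the order is $d^{-1/2-1/(2q)}$.

Sections 5 and 6 concern computation. For two comparisons we give an example in which the extreme points of the best approximation carry no useful design. We then consider the binding model on finite design spaces with many factors. There the design problem is tractable and yields a solution of the approximation problem up to the factor $m+1$, while any smaller factor is NP-hard to achieve. The tools come from convexity, discrepancy theory and constraint satisfaction, and they are credited where they are used.

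## 2. Preliminaries

Let $\mathcal X$ be a compact metric space. A design is a probability measure on $\mathcal X$ with finite support. We number the comparisons by $l=1,\dots,d$. Comparison $l$ consists of a fixed curve $f_l\in C(\mathcal X)$, a family $G_l\subset C(\mathcal X)$ of rival curves and a weight $p_l$, where
$$p_1\ge\dots\ge p_d>0,\qquad \sum_l p_l=1 .$$
In the notation of Braess and Dette (2013), $l$ stands for a pair $(i,j)$, $f_l=\eta_i(\cdot,\rho_{(i)})$, and $G_l$ is the model $\eta_j$. For $g=(g_1,\dots,g_d)$ with $g_l\in G_l$ put
$$\psi(x,g)=\sum_{l=1}^dp_l\,(f_l(x)-g_l(x))^2 .$$
The criterion and the two optimal values are
$$T(\xi)=\inf_g\int\psi(x,g)\,d\xi(x),\qquad T^*=\sup_\xi T(\xi),\qquad A^*=\inf_g\max_{x\in\mathcal X}\psi(x,g). \tag{2.1}$$
The efficiency of $\xi$ is $T(\xi)/T^*$. Unless stated otherwise, we make the following assumption.

**(C)** Each family $G_l$ is bounded and equicontinuous.

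It holds for continuous models with compact parameter sets.

A *mixture* $\mu=(\mu_1,\dots,\mu_d)$ consists of finitely supported probability measures $\mu_l$ on $G_l$. We write
$$\Psi(x,\mu)=\sum_lp_l\int(f_l(x)-g(x))^2\,d\mu_l(g).$$
The next lemma is the standard minimax form of the equivalence theorem.

**Lemma 2.1.**

(a) *Every mixture satisfies $T^*\le\max_x\Psi(x,\mu)$. In particular $T^*\le A^*$. This part does not need* (C).

(b) *For every finite $S\subset\mathcal X$ and $\varepsilon>0$ there is a mixture with $\Psi(x,\mu)\le T^*+\varepsilon$ on $S$.*

(c) *$A^*=\sup_S\inf_g\max_{x\in S}\psi(x,g)$, where $S$ runs through the finite subsets of $\mathcal X$.*

*Proof.* Part (a) follows from $T(\xi)\le\int\Psi(x,\mu)\,d\xi$. The vectors $(\Psi(x,\mu))_{x\in S}$ form a convex set, and $T(\xi)=\inf_\mu\int\Psi\,d\xi$. The minimax theorem on the simplex of designs on $S$ gives (b). By (C) the functions $\psi(\cdot,g)$ are equicontinuous, which gives (c). $\square$

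Most of our examples use one nested sequence of models. Let $B_m$ be the family of curves
$$x\mapsto\frac{\sum_{j\text{ odd}}\theta_jx^j}{\sum_{j=0}^m\theta_jx^j},\qquad \theta_0=1,\quad\theta_1,\dots,\theta_m>0,\quad x\ge0. \tag{2.2}$$
In a sequential binding scheme with $m$ sites, this is the fraction of receptors with an odd number of occupied sites. The family $B_1$ consists of the Emax curves with known range,
$$h_s(x)=\frac{x}{s+x},\qquad s>0,$$
and $B_2$ describes substrate inhibition.

A curve in $B_m$ has values in $[0,1]$ and takes each value at most $m$ times, so its total variation is at most $m$. Its derivative with respect to $\log x$ is bounded by $m$. Hence (C) holds on compact subintervals of $(0,\infty)$, and trivially on finite sets.

Fix $m\ge1$ and $0<\delta<1$, and let $R=(4m+6)/\delta$. A *window* is an interval $W=[s_0,s_{m+1}]$ with points $0<s_0<\dots<s_{m+1}$ such that $s_a\ge R^2s_{a-1}$. Its *cores* are the intervals
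$$J_a=[Rs_{a-1},\,s_a/R],\qquad a=1,\dots,m+1 .$$
The following lemma provides a curve that every rival must miss on one core, although the rival can choose the core.

**Lemma 2.2.** *For every window there are $f_W\in B_{m+2}$ and $g_{W,1},\dots,g_{W,m+1}\in B_m$ with the following properties.*

(a) *$\sum_a(f_W-g_{W,a})^2\le(1+\delta)(h_{s_0}-h_{s_{m+1}})$ on $[0,\infty)$.*

(b) *$(f_W-g_{W,a})^2\le\delta$ on every core other than $J_a$.*

(c) *For every $g\in B_m$ there is a core on all of which $(f_W-g)^2\ge1-\delta$.*

*Proof.* Let $t_i(x)=(s_i-x)/(s_i+x)$ and define
$$f_W=\frac12\Bigl(1-\prod_{i=0}^{m+1}t_i\Bigr),\qquad g_{W,a}=\frac12\Bigl(1-\prod_{i\ne a-1,a}t_i\Bigr).$$
These curves have the form (2.2), with the corresponding products of the factors $1+x/s_i$ as denominators. Since $|t_i|\le1$,
$$|f_W-g_{W,a}|\le\frac{1-t_{a-1}t_a}{2}=\frac{s_a+s_{a-1}}{s_a-s_{a-1}}\,(h_{s_{a-1}}-h_{s_a})\le(1+\delta)(h_{s_{a-1}}-h_{s_a}).$$
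The left-hand side is at most 1, so its square obeys the same bound. Summation gives (a). On the other cores $h_{s_{a-1}}-h_{s_a}\le1/R$, which gives (b).

Let $\chi_a=1$ for odd $a$ and $\chi_a=0$ for even $a$. On $J_a$ exactly $a$ of the $t_i$ are negative, and all satisfy $|t_i|\ge1-2/R$. Therefore
$$|f_W-\chi_a|\le(m+2)/R\quad\text{on }J_a. \tag{2.3}$$
Since $(2m+3)/R=\delta/2$, part (c) follows once we find a core on which $|g-\chi_a|\ge1-(m+1)/R$.

Suppose there is none. The number $1-|g(x)-\chi_a|$ is the share of the denominator in (2.2) that comes from the terms with $j\equiv a\pmod 2$. So for each $a$ there are a point $x_a\in J_a$ and an index $j_a\equiv a \pmod 2$ whose term has a share larger than $1/R$ at $x_a$. In particular,
$$R\,\theta_{j_a}x_a^{j_a}>\theta_{j_{a+1}}x_a^{j_{a+1}},\qquad R\,\theta_{j_{a+1}}x_{a+1}^{j_{a+1}}>\theta_{j_a}x_{a+1}^{j_a}.$$
Multiplication gives $(x_{a+1}/x_a)^{j_a-j_{a+1}}<R^2$. As $x_{a+1}/x_a\ge R^2$ and the two indices have different parity, $j_a<j_{a+1}$. We arrive at $1\le j_1<\dots<j_{m+1}\le m$, which is impossible. $\square$

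The function $s\mapsto h_s(x)$ is nonincreasing with values in $[0,1]$. Thus part (a) implies
$$\sum_W\frac1{m+1}\sum_a(f_W-g_{W,a})^2\le\frac{1+\delta}{m+1} \tag{2.4}$$
for every finite collection of pairwise disjoint windows.

## 3. The ratio of the optimal values

We call a family *quasilinear with $m$ parameters* if it can be written as $\{g(\cdot,\theta):\theta\in\Theta\}$ with a convex set $\Theta\subset\mathbb R^m$, such that for each $x$ the function $g(x,\cdot)$ is monotone along every segment in $\Theta$. This holds for every monotone function of a quotient of two affine functions of $\theta$ with positive denominator, and hence for all models in Table 1.

For one comparison, equal masses on $m+1$ points that determine the best approximation give $T^*\ge A^*/(m+1)$. Applied to each comparison separately, this classical argument loses a further factor $d$. The next theorem shows that no such loss occurs. Its proof uses Helly's theorem as in the construction of centerpoints; a similar use in learning theory is due to Bousquet et al. (2020).

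**Theorem 3.1.** *Suppose that each $G_l$ is convex, or quasilinear with at most $m$ parameters. Then*
$$T^*\le A^*\le(m+1)\,T^* .$$

*Proof.* Let $S$ be finite and take $\mu$ from Lemma 2.1(b). Fix $l$, and put
$$\sigma_l(x)=\int(f_l(x)-g(x))^2\,d\mu_l(g).$$
We claim that some $g_l\in G_l$ satisfies
$$(f_l(x)-g_l(x))^2\le(m+1)\,\sigma_l(x)\qquad\text{for all }x\in S. \tag{3.1}$$
If $G_l$ is convex, the mean of $\mu_l$ does so by Jensen's inequality.

Otherwise let $K_x$ be the set of parameters for which (3.1) holds at $x$. It is the preimage of an interval under $g(x,\cdot)$, so it is convex. By Markov's inequality, the curves that violate (3.1) at $x$ have $\mu_l$-measure strictly less than $1/(m+1)$; the measure is zero if $\sigma_l(x)=0$. Hence any $m+1$ of the sets $K_x$ have a common point. By Helly's theorem all of them do, which proves the claim.

Summing (3.1) with the weights $p_l$ gives $\psi(x,g)\le(m+1)(T^*+\varepsilon)$ on $S$. Lemma 2.1(c) completes the proof. $\square$

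**Theorem 3.2.** *Let $m,d\ge1$, the weights $p_l$ and $c<m+1$ be given. There are a compact interval $\mathcal X\subset(0,\infty)$ and curves $f_l\in B_{m+2}$ such that the problem with $G_1=\dots=G_d=B_m$ has $A^*>c\,T^*$.*

*Proof.* Take disjoint windows $W_1,\dots,W_d$ in $\mathcal X$ and put $f_l=f_{W_l}$. Let $\mu_l$ be uniform on the curves $g_{W_l,a}$. Lemma 2.1(a) and (2.4) give $T^*\le(1+\delta)p_1/(m+1)$. Lemma 2.2(c) gives $A^*\ge(1-\delta)p_1$. Now choose $\delta$ small. $\square$

The example persists for every compact parameter set that contains the finitely many curves $g_{W_l,a}$. It also persists under small perturbations of the $f_l$, since $\sqrt{T^*}$ and $\sqrt{A^*}$ are Lipschitz functions of these curves in the maximum norm.

**Example 3.3.** Let $\mathcal X=W^d$ for one window $W$, and let comparison $l$ test $f_W(x_l)$ against $B_m$ in the factor $x_l$. The same argument gives $T^*\le(1+\delta)/(m+1)$ and $A^*\ge1-\delta$ for all weights. So the difference $A^*-T^*$ need not decrease with $d$ if the number of factors grows.

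## 4. The gap for many comparisons

For a fixed number of factors the situation is different. Each comparison has its own parameter vector, so the errors made in replacing mixtures by single curves can be made to cancel.

### 4.1. Rounding of mixtures

A *difference for comparison $l$* is a function
$$\varphi=(f_l-g)^2-(f_l-g')^2,\qquad g,g'\in G_l .$$
If the three curves have values in $[0,1]$, then $|\varphi|\le1$ and
$$|\varphi(x)-\varphi(y)|\le2\sum_{F=f_l,g,g'}|F(x)-F(y)|. \tag{4.1}$$
We use the halving method of Lovász, Spencer and Vesztergombi (1986).

**Lemma 4.1.** *Suppose that numbers $\beta_k$, $k\ge1$, have the following property. For every finite $S\subset\mathcal X$ and every choice of $2^{k-1}$ differences $\varphi_{l,i}$ for each comparison, there are signs with $|\sum_{l,i}\pm p_l\varphi_{l,i}|\le\beta_k$ on $S$. Then*
$$A^*-T^*\le\sum_{k\ge1}2^{-k}\beta_k .$$

*Proof.* Take $\mu$ from Lemma 2.1(b). At the cost of another $\varepsilon$, we may assume that each $\mu_l$ is uniform on a list of $2^K$ curves, with repetitions allowed.

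If the lists have length $2^k$, split them into pairs and keep one curve from each pair. This changes $\Psi$ by $2^{-k}\sum_{l,i}\pm p_l\varphi_{l,i}$, where the signs record the choices. We can therefore make the change at most $2^{-k}\beta_k$ on $S$. After $K$ steps each list consists of one curve, and Lemma 2.1(c) applies. $\square$

### 4.2. One factor

The next lemma is a weighted version of the argument by which Bohus (1990) bounded the discrepancy of permutations.

**Lemma 4.2.** *Let $\varphi_1,\dots,\varphi_N$ be continuous functions on a compact interval. Suppose that the maximum norm and the total variation of $\varphi_j$ are both at most $v_j$, where $v_1\ge\dots\ge v_N$. Then there are signs with*
$$\Bigl\|\sum_j\pm\varphi_j\Bigr\|_\infty\le4\sum_j\frac{v_j}{j}.$$

*Proof.* We start with $y=0$ and move $y\in[-1,1]^N$ to a vertex of the cube. Suppose that $U=\{j:|y_j|<1\}$ has at most $2^k$ elements, where $k\ge1$.

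Let $w(x)$ be the sum over $j\in U$ of the variations of $\varphi_j$ to the left of $x$. This function is continuous and increases from 0 to at most $V_k=\sum_{j\le2^k}v_j$. Hence there are $2^{k-1}$ points $x_i$ such that every $x$ satisfies $|w(x)-w(x_i)|\le2^{-k}V_k$ for some $i$.

Consider the polytope of all $y'\in[-1,1]^N$ which agree with $y$ outside $U$ and satisfy $\sum_j(y_j'-y_j)\varphi_j(x_i)=0$ for all $i$. A vertex $y'$ of this polytope has at most $2^{k-1}$ coordinates in $(-1,1)$. Moreover,
$$\Bigl|\sum_j(y_j'-y_j)\varphi_j(x)\Bigr|\le2\sum_{j\in U}|\varphi_j(x)-\varphi_j(x_i)|\le2^{1-k}V_k .$$
We repeat this step down to $k=1$. Rounding the last coordinate costs at most $v_1$. The total is at most $v_1+\sum_{k\ge1}2^{1-k}V_k$, and the coefficient of $v_j$ in this expression is at most $4/j$. $\square$

**Theorem 4.3.** *Let $\mathcal X$ be a compact interval, and put $\omega(p)=\sum_lp_l/l$.*

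(a) *If all curves $f_l$ and all rival curves have values in $[0,1]$ and total variation at most $V$, where $V\ge1$, then*
$$A^*-T^*\le72\,V\,\omega(p).$$

(b) *For every weight vector there are a compact interval in $(0,\infty)$ and curves $f_l\in B_3$ such that the problem with all $G_l=B_1$ has*
$$A^*-T^*\ge\omega(p)/9 .$$

*Proof.* (a) By (4.1), the maximum norm and the variation of $p_l\varphi_{l,i}$ are at most $6Vp_l$. We apply Lemma 4.2 to the sequence in which each of these bounds is repeated $2^{k-1}$ times. The reciprocals of the positions occupied by $p_1$ sum to at most $k$. For $l\ge2$ the corresponding sum is at most $1/(l-1)\le2/l$. Hence Lemma 4.1 holds with $\beta_k=24V(k+1)\omega(p)$, and $\sum_k(k+1)2^{-k}=3$.

(b) We nest windows along a binary tree, as in Hoffman's example of large discrepancy [see Matoušek (1999), Chapter 4]. Add comparisons of weight zero so that their number is $2^L-1$. Take $m=1$ in Lemma 2.2. Starting from a sufficiently long window $W_1$, let $W_{2l}$ and $W_{2l+1}$ be the two cores of $W_l$, each divided at the geometric mean of its endpoints. Put $f_l=f_{W_l}$.

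Level $k$ of the tree consists of the indices $2^k\le l<2^{k+1}$, for $0\le k<L$. The windows of one level are disjoint, so Lemma 2.1(a) and (2.4) yield
$$T^*\le\frac{1+\delta}{2}\sum_kp_{2^k}. \tag{4.2}$$

Now let arbitrary rival curves be given. Start at the root, and pass from each window to the core supplied by Lemma 2.2(c). At a point of the last core, every comparison on this path has a squared error of at least $1-\delta$. Consequently
$$A^*\ge(1-\delta)Q,\qquad Q=\sum_kp_{2^{k+1}-1}.$$
Monotonicity of the weights gives
$$\omega(p)\le\sum_kp_{2^k}\le p_1+Q\le2Q .$$
The tree thus has a gap of at least $(Q-p_1)/2-2\delta$. The example of Theorem 3.2 has a gap of at least $p_1/2-2\delta$. One of these numbers is at least $Q/4-2\delta\ge\omega(p)/8-2\delta$, and we choose $\delta$ small. $\square$

For equal weights $\omega(p)\sim(\log d)/d$. One might expect the logarithm to disappear when the baseline and the maximal effect of the rival are also fitted. This is not so.

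**Theorem 4.4.** *Let $d=2^L-1$ and $p_l=1/d$. There are a compact interval in $(0,\infty)$ and curves $f_l\in B_3$ with the following property. If each $G_l$ contains $B_1$ and consists of Emax curves $\theta_1+\theta_2x/(\theta_3+x)$ with $\theta_3>0$, then*
$$T^*\le\frac{L+1}{2d},\qquad A^*\ge\frac{L-2\log_2L-4}{d}.$$
*Assumption* (C) *is not needed.*

*Proof.* Use the tree above with $R=100L$. Extend $W_1$ by the factor $R$ on both sides to obtain $\mathcal X=[x_0,x_1]$. The bound for $T^*$ follows from (4.2).

As in (2.3), $f_l$ is within $3/R$ of the values $0,1,0,1$ at $x_0$, on its first core, on its second core and at $x_1$, respectively. Let rival curves $g_l$ be given. We may assume that $\sum_l(f_l-g_l)^2\le L$ on $\mathcal X$ and that $k=\lceil2\log_2L\rceil<L$, since otherwise there is nothing to prove.

Let $\gamma_l$ be the larger of the two errors $|f_l-g_l|$ at $x_0$ and $x_1$. Then $\sum_l\gamma_l^2\le2L$. Among the $2^k\ge L^2$ subtrees rooted at level $k$, there is therefore one on which $\sum\gamma_l^2\le2/L$.

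Write $g_l=g_l(x_0)(1-u)+g_l(x_1)u$, where $u$ is the Emax curve with the same $\theta_3$ and with $u(x_0)=0$, $u(x_1)=1$. Then $|g_l-u|\le\gamma_l+3/R$, and
$$\frac{u(x)}{1-u(x)}=\frac{\theta_3+x_1}{\theta_3+x_0}\cdot\frac{x-x_0}{x_1-x}.$$
This quotient grows at least by the factor $R^2$ from any point of the first core to any point of the second. So either $u\le1/R$ on the first core, or $u\ge1-1/R$ on the second. On the respective core $|f_l-g_l|\ge1-7/R-\gamma_l$.

Follow these cores through the selected subtree. By the Cauchy–Schwarz inequality, the $\gamma_l$ on the path sum to at most $\sqrt2$. We reach a point where
$$\sum_l(f_l-g_l)^2\ge(L-k)-14L/R-2\sqrt2\ge L-2\log_2L-4 .\qquad\square$$

### 4.3. Several factors

Let $\mathcal X$ be a cube in $\mathbb R^q$. Denote by $\mathcal R(r,V)$ the set of functions $H(P(x))$, where $P$ is a polynomial of degree at most $r$ and $H:\mathbb R\to[0,1]$ is continuous with total variation at most $V$. Both $H$ and $P$ may vary from curve to curve.

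We need three published results.

- **Packing** [Haussler (1995), in the form of Matoušek (1999), Lemma 5.14]. Suppose that a finite family of sets cuts out at most $Cs^q$ subsets from any $s$ elements. Let $\pi$ be a probability measure and $0<\tau\le1$. A subfamily whose pairwise symmetric differences have measure larger than $\tau$ has at most $C'\tau^{-q}$ members, where $C'=C'(C,q)$. The version for measures follows from the counting version by repeating elements.
- **Partial coloring** [Lovett and Meka (2015)]. Let $y\in[-1,1]^n$, finitely many $w_i\in\mathbb R^n$ and $c_i\ge0$ be given with $\sum_ie^{-c_i^2/16}\le n/16$. Then some $y'\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle y'-y,w_i\rangle|\le c_i|w_i|_2$ for all $i$.
- **Discrepancy of half-spaces** [Alexander (1990)]. There are $z_1,\dots,z_d\in\mathbb R^q$ such that for all signs $\epsilon_l$ some half-space $\mathcal H$ satisfies $|\sum_{z_l\in\mathcal H}\epsilon_l|\ge c_qd^{1/2-1/(2q)}$, where $c_q>0$.

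**Theorem 4.5.** *Let $q\ge2$ and $p_l=1/d$.*

(a) *If all curves $f_l$ and all rival curves belong to $\mathcal R(r,V)$, then*
$$A^*-T^*\le C(q,r,V)\,d^{-1/2-1/(2q)} .$$

(b) *For every $d$ there is a problem with logistic curves in $\mathcal R(2,1)$, whose rivals have only an unknown intercept, such that*
$$A^*-T^*\ge\tfrac14c_q\,d^{-1/2-1/(2q)} .$$

*Proof.* Put $\alpha=1/2-1/(2q)$, so that $0<\alpha<1/2$.

(a) We show that any $N$ differences $\varphi_j$ have a signed sum bounded by $CN^\alpha$ on a given finite set $S$. Lemma 4.1 with $\beta_k=C(2^{k-1}d)^\alpha/d$ then gives the assertion. The argument adapts the chaining proof of Matoušek (1995).

Let $y\in[-1,1]^N$, and let $U$ be the set of its $n$ coordinates in $(-1,1)$. Put $\Phi(x)=(\varphi_j(x))_{j\in U}$. For each of the $3n$ curves $H(P)$ in these differences, place the measure $|dH|(t)$ on the pairs $(P,t)$. The sum $\pi$ of these measures has mass at most $3Vn$. With $Z_x=\{(P,t):P(x)>t\}$, the bound $|\varphi_j|\le1$ and (4.1) give
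$$|\Phi(x)-\Phi(x')|_2^2\le4\,\pi(Z_x\triangle Z_{x'}).$$
Any $s$ polynomials of degree at most $r$ in $q$ variables have $O(s^q)$ sign patterns [Warren (1968)], so the packing bound applies to the sets $Z_x$. Thus a subset of $\Phi(S)$ with mutual distances larger than $\rho$ has at most $\max\{1,(C_1n/\rho^2)^q\}$ points.

Suppose that $n\ge32$. Define $\rho_0$ by $(C_1n/\rho_0^2)^q=n/32$, so that $\rho_0=O(n^\alpha)$. Let $\mathcal N_i$ be a maximal $2^{-i}\rho_0$-separated subset of $\Phi(S)$. Then $|\mathcal N_i|\le4^{qi}n/32$, and we stop at an index for which $\mathcal N_i=\Phi(S)$.

Apply the partial coloring theorem to the following vectors:

- the points of $\mathcal N_0$, with threshold 0;
- for $i\ge1$, the difference between each point of $\mathcal N_i$ and a nearest point of $\mathcal N_{i-1}$, with threshold $8\sqrt{qi}$.

Its hypothesis holds because $(n/32)\sum_{i\ge0}(4e^{-4})^{qi}\le n/16$. Every $\Phi(x)$ is a point of $\mathcal N_0$ plus one such difference for each $i$. Hence half of the coordinates in $U$ can be moved to $\pm1$ while $\sum_jy_j\varphi_j$ changes on $S$ by at most
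$$\sum_{i\ge1}8\sqrt{qi}\;2^{1-i}\rho_0=O(n^\alpha).$$
Start with $y=0$ and repeat this step. The errors sum geometrically. When fewer than 32 coordinates remain, rounding them costs at most 32.

(b) Take Alexander's points and write $\Delta=c_qd^\alpha$. For signs $\epsilon$ and $(y,y_0)\in\mathbb R^{q+1}$ let
$$\Sigma(y,y_0)=\sum_l\epsilon_l\,\operatorname{sgn}(\langle z_l,y\rangle+y_0).$$
We may assume that no $z_l$ lies on the boundary of $\mathcal H$. If $(y,y_0)$ describes $\mathcal H$, then $\Sigma(y,y_0)+\Sigma(0,1)=2\sum_{z_l\in\mathcal H}\epsilon_l$. Since $\Sigma$ is odd, we have $\Sigma\ge\Delta$ on a nonempty open cone.

By stereographic projection, this cone contains a vector $(2x,|x|^2-1)$. Put $P_l(x)=|x|^2+2\langle z_l,x\rangle-1$. For each $\epsilon$ we have found a point $x_\epsilon$ with $\epsilon_lP_l(x_\epsilon)>0$ for at least $(d+\Delta)/2$ indices $l$.

Let $\mathcal X$ be a cube containing all $x_\epsilon$. With $\Lambda(t)=1/(1+e^{-t})$ define
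$$f_l=\Lambda(-\lambda P_l),\qquad G_l=\{\Lambda(\lambda P_l+\theta):\theta\in\mathbb R\}.$$
These families satisfy (C). Mix the values $\theta=\pm M$ equally and let $M\to\infty$. Since $f_l^2+(1-f_l)^2\le1$, Lemma 2.1(a) gives $T^*\le1/2$.

Given parameters $\theta_l$, choose signs with $\epsilon_l\theta_l\ge0$. Wherever $\epsilon_lP_l>0$ we have $|f_l-g_l|\ge2\Lambda(\lambda|P_l|)-1$. There are only finitely many points $x_\epsilon$. Hence $\liminf_{\lambda\to\infty}A^*\ge1/2+\Delta/(2d)$, and a large $\lambda$ gives the assertion. $\square$

## 5. Designs on the set of extreme points

We turn to the statement about the support. Consider first one comparison with the rival $B_1$ on a compact interval in $(0,\infty)$. If a best approximation exists, its error attains both $\sqrt{A^*}$ and $-\sqrt{A^*}$, and any change of the parameter enlarges one of these two errors. Equal masses at two such extreme points therefore have efficiency at least $1/2$.

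The bound for the optimal values extends to all $d$ by Theorem 3.1. The corresponding bound for designs on the extreme points fails already for $d=2$.

**Theorem 5.1.** *Let $0<\tau<1/54$, $\mathcal X=[\tau^2,\tau^{-2}]$, $p_1=p_2=1/2$ and $G_1=G_2=B_1$. There are continuous curves $f_1,f_2$ with the following properties.*

(a) *The best approximation $\bar g$ is unique, and $\psi(\cdot,\bar g)$ attains its maximum exactly at the two endpoints of $\mathcal X$.*

(b) *Every design supported by these points has efficiency at most $256\tau^2$.*

(c) *For the design with equal masses at these points, $\bar g$ is a strict local minimum of the least squares problem, with the value $A^*$.*

*Proof.* Describe $h_s$ by $u=h_s(\tau^2)$ and $v=1-h_s(\tau^{-2})$. These numbers satisfy
$$\frac{u}{1-u}\cdot\frac{v}{1-v}=\tau^4. \tag{5.1}$$
Thus $u=U(v)$ for a function with
$$U'(v)=-\frac{\tau^4}{(\tau^4+(1-\tau^4)v)^2},\qquad 0<U''(v)\le\frac{2\tau^4}{v^3}.$$
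Let $(\bar u,\bar v)$ correspond to $s=1/\tau$, so that $\bar u\le\tau^3$ and $\bar v=\tau/(1+\tau)$. Let $(n_1,n_2)$ be the positive multiple of $(1,-U'(\bar v))$ of length $1/4$. Then $0<n_2\le\tau^2$ and $1/5<n_1<1/4$.

Let $e$ be piecewise linear in $\log x$, with the values $n_1,\,0,\,-1/8,\,-n_2$ at $\tau^2,\,\tau,\,1/\tau,\,\tau^{-2}$. Define
$$f_1=h_{1/\tau}+e,\qquad f_2(x)=1-f_1(1/x).$$
We write the rivals as $g=(h_s,h_{1/t})$. Since $h_{1/t}(x)=1-h_t(1/x)$,
$$2\psi(x,g)=(f_1-h_s)^2(x)+(f_1-h_t)^2(1/x).$$

Let $\bar g$ correspond to $s=t=1/\tau$. The vector $(e(x),e(1/x))$ runs along a polygon whose four vertices have the lengths $1/4,1/8,1/8,1/4$. So $\psi(x,\bar g)\le1/32$, with equality only at the endpoints of $\mathcal X$.

If $s<1/(2\tau)$, then $|f_1-h_s|(1/\tau)>2/3-3/8>1/4$, and hence $\max\psi>1/32$. The same holds if $t<1/(2\tau)$.

If $s\ge1/(2\tau)$, then $v\ge\tau/3$. The sum of the squared errors of $h_s$ at the two endpoints is
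$$D(v)=(\bar u+n_1-U(v))^2+(\bar v+n_2-v)^2 .$$
We have $D'(\bar v)=0$, and $D''\ge2-2U''\ge2-108\tau>0$ for $v\ge\tau/3$. On this range $D$ has its unique minimum $1/16$ at $\bar v$. For $s,t\ge1/(2\tau)$ it follows that
$$\psi(\tau^2,g)+\psi(\tau^{-2},g)\ge1/16,$$
with equality only for $g=\bar g$. This proves (a) and (c), with $A^*=1/32$.

Finally, choose the curve $h_s$ with $u=\bar u+n_1$. It agrees with $f_1$ at the left endpoint. By (5.1) it has $v\le4\tau^4$, so its error at the right endpoint is $|\bar v+n_2-v|\le2\tau$. The second comparison is symmetric. Hence $T(\xi)\le4\tau^2$ for every design on the endpoints, while $T^*\ge A^*/2=1/64$ by Theorem 3.1. $\square$

The design in (c) solves the equations for the masses in Corollary 3.4 of Braess and Dette (2013). If $T$ is evaluated by a Newton iteration started at $\bar g$, their stopping rule reports an efficiency of 100%. A global search for the least squares fit, such as they perform in their Example 7.2, is thus necessary even when the approximation problem has been solved globally.

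## 6. Computational complexity

Fix $m\ge1$. An *instance* consists of a finite set $\mathcal X\subset[0,\infty)^d$, values $f_l(x)\in[0,1]$ and weights $p_l$, all rational. The rival in comparison $l$ is the model $B_m$ in the factor $x_l$.

We use a theorem of Brandts, Wrochna and Živný (2021); the case $m=1$ is due to Austrin, Guruswami and Håstad (2017). Consider variables with values in $\{1,\dots,m+1\}$, and clauses that consist of $k$ literals of the form "$v\ne a$". Let $1\le j\le k$ be fixed integers with $j/k<m/(m+1)$. Then it is NP-hard to distinguish between the following two cases:

- some assignment satisfies at least $j$ literals in every clause;
- every assignment violates all literals of some clause.

**Theorem 6.1.**

(a) *In time polynomial in the length of the instance and in $1/\varepsilon$, one can compute a design $\xi$ and rival curves $g$ such that*
$$T(\xi)\ge T^*-\varepsilon,\qquad\max_x\psi(x,g)\le(m+1)T^*+\varepsilon\le(m+1)A^*+\varepsilon .$$

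(b) *For every $1\le c<m+1$ it is NP-hard to approximate $A^*$ within the factor $c$, even for equal weights. Unless* P = NP, *no algorithm with the running time in* (a) *always finds curves with $\max_x\psi(x,g)\le cA^*+\varepsilon$.*

*Proof.* (a) Let all nonzero coordinates of the design points lie in $[2^{-b},2^b]$, and let $0<\gamma<1$ be rational. Rescale $(\theta_0,\dots,\theta_m)$ in (2.2) so that its largest entry is 1. Raise all entries below $\kappa=\gamma2^{-mb}/(m+1)$ to $\kappa$. Then round each entry up to a number of the form $\kappa(1+\gamma)^i$.

At a nonzero dose, each of the two operations increases the denominator by a relative amount of at most $\gamma$. Each therefore changes the curve by at most $\gamma$. The value at dose zero is unchanged. We obtain subfamilies $G_l'$ of polynomial size which reproduce every squared error up to $4\gamma$.

For these subfamilies the design problem is the linear program
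$$\text{maximize }\sum_lp_lt_l\quad\text{subject to}\quad t_l\le\sum_x\xi(x)(f_l(x)-g(x))^2\quad(g\in G_l'),$$
where $\xi$ ranges over the designs on $\mathcal X$. Its value lies in $[T^*,T^*+4\gamma]$, and its solution satisfies $T(\xi)\ge T^*-4\gamma$. The dual program gives a mixture with $\Psi\le T^*+4\gamma$.

For this mixture, (3.1) requires $g_l(x)$ to lie in a given interval for each $x$. Enlarge the intervals by at most $\gamma$ on each side to make their endpoints rational. The requirements become homogeneous linear inequalities in $(\theta_0,\dots,\theta_m)$. By the proof of Theorem 3.1 they have a positive solution, and hence one with all $\theta_i\ge1$. Linear programming finds such a solution. The resulting curves satisfy $\psi\le(m+1)(T^*+4\gamma)+2\gamma$, and we take $\gamma\le\varepsilon/(4m+6)$.

(b) For an integer $t\ge2$ put $k=(m+1)t-1$ and $j=k-t$. Then $j/k<m/(m+1)$. Choose $t$ and a rational $\delta$ such that
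$$c\,(t+k\delta)<k(1-\delta). \tag{6.1}$$

We may assume that no variable occurs twice in a clause. To arrange this, replace each variable by $k(m+1)$ copies, and each clause by all clauses obtained by substituting distinct copies for the occurrences. The first of the two cases is clearly preserved. Conversely, suppose an assignment satisfies a literal in every new clause. Give each original variable a value taken by at least $k$ of its copies. This assignment satisfies a literal in every original clause, so the second case is preserved too.

Let $v_1,\dots,v_d$ be the variables, and put $p_l=1/d$. Fix a window $W$ with rational division points, and choose rational doses $u_a\in J_a$. Each clause defines a design point $x$, with $x_l=u_a$ if it contains the literal "$v_l\ne a$" and $x_l=0$ if $v_l$ does not occur. Put $f_l(x)=f_W(x_l)$. All curves vanish at zero, so only the variables of a clause contribute to $\psi$ at its design point.

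In the first case choose $g_l=g_{W,a}$, where $a$ is the value of $v_l$. A violated literal contributes at most $1/d$ to $\psi$. By Lemma 2.2(b), a satisfied literal contributes at most $\delta/d$. Hence $A^*\le(t+k\delta)/d$.

In the second case let arbitrary rival curves be given. Assign to $v_l$ the index of the core supplied by Lemma 2.2(c). Some clause has all its literals violated, and at its design point $\psi\ge k(1-\delta)/d$. Hence $A^*\ge k(1-\delta)/d$.

By (6.1), an approximation of $A^*$ within the factor $c$ separates the two cases. So do curves with $\max\psi\le cA^*+\varepsilon$, if $\varepsilon$ is a small constant multiple of $1/d$. $\square$

## 7. Concluding remarks

Without uniqueness of the least squares fits, the parts of the duality theorem behave differently. For quasilinear rivals, equality of the optimal values survives up to the sharp factor $m+1$. Under the hypotheses of Section 4, the difference of the two values tends to zero when the weight is spread evenly over many comparisons, as in Bayesian criteria with finely discretized priors. The statement about the support has no approximate version, even for two comparisons.

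In the setting of Section 6, passing from the design problem to the approximation problem replaces a tractable problem by an NP-hard one. A stopping rule based on $T(\xi)/\max_x\Psi(x,\mu)$ avoids the gap. By Lemma 2.1 and (C), this quotient is a valid lower bound for the efficiency and can be brought arbitrarily close to 1.

Our examples need wide dose ranges or steep curves, and they describe the worst case rather than a typical application. The four-parameter logistic model with bounded parameters is covered by Theorem 4.3(a), after rescaling, but we have not shown that a bound like Theorem 3.1 holds for it. For the three-parameter Emax model with baseline and plateau in $[0,1]$, on compact intervals in $(0,\infty)$, Theorems 3.1 and 4.4 place the worst ratio $A^*/T^*$ between 2 and 4. We leave open its exact value, the sharpness of Theorem 4.5 for linear predictors, and the hardness threshold for a single factor.

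## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* **10** 115–136.

Atkinson, A. C. and Fedorov, V. V. (1975a). The design of experiments for discriminating between two rival models. *Biometrika* **62** 57–70.

Atkinson, A. C. and Fedorov, V. V. (1975b). Optimal design: Experiments for discriminating between several models. *Biometrika* **62** 289–303.

Aubin, J.-P. and Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* **1** 225–245.

Austrin, P., Guruswami, V. and Håstad, J. (2017). $(2+\varepsilon)$-Sat is NP-hard. *SIAM J. Comput.* **46** 1554–1573.

Bohus, G. (1990). On the discrepancy of 3 permutations. *Random Structures Algorithms* **1** 215–220.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Proc. Mach. Learn. Res.* **125** 582–609.

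Braess, D. and Dette, H. (2013). Optimal discriminating designs for several competing regression models. *Ann. Statist.* **41** 897–922.

Brandts, A., Wrochna, M. and Živný, S. (2021). The complexity of promise SAT on non-Boolean domains. *ACM Trans. Comput. Theory* **13**, Article 26.

Dette, H., Melas, V. B. and Guchenko, R. (2015). Bayesian $T$-optimal discriminating designs. *Ann. Statist.* **43** 1959–1985.

Dette, H. and Titoff, S. (2009). Optimal discrimination designs. *Ann. Statist.* **37** 2056–2082.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* **69** 217–232.

Lovász, L., Spencer, J. and Vesztergombi, K. (1986). Discrepancy of set-systems and matrices. *European J. Combin.* **7** 151–160.

Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* **44** 1573–1582.

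Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* **13** 593–601.

Matoušek, J. (1999). *Geometric Discrepancy.* Springer, Berlin.

Mogalle, D., Seufert, P., Schwientek, J., Bortz, M. and Küfer, K.-H. (2022). Computing T-optimal designs via nested semi-infinite programming and twofold adaptive discretization. arXiv:2208.13439.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.
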